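# Trade-off Between Overlap and Anonymity in Location Perturbation: A Sharp Square-Root Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—When a user may be tagged with several perturbed locations, $k$-anonymity with optimal location quality can be computed in polynomial time. We ask how much of this anonymity survives, in the worst case over planar instances, if each user may carry at most $b$ tags, no user is discarded, and the location quality may not deteriorate. Let $\tau$ be the largest integer $t\le k$ with $(t-1)(6t-7)\le b(k-1)$. We prove that the answer is exactly $\tau$ for every $b\ge2$. For non-overlapping groups ($b=1$), it is exactly $\tau$ when $k\ge536{,}108$, and it is $\tau$ or $\tau-1$ for smaller $k$. Thus forbidding overlap turns $k$-anonymity into $(\sqrt{k/6}+O(1))$-anonymity, and keeping full $k$-anonymity takes exactly $6k-7$ tags per user in the worst case. A polynomial-time algorithm attains these guarantees. If the location error may grow by a factor $1+\epsilon$, where $0<\epsilon\le1/4$, the worst-case level becomes $\Theta(\min\{k,\sqrt{bk}+bk\sqrt\epsilon\})$.**

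***Index Terms*—Crowdsensing, location privacy, $k$-anonymity, overlapping perturbation, unit disks.**

## I. Introduction

A crowdsensing platform needs to know where its data were measured, while its users prefer not to reveal where they are. A common compromise is to tag at least $k$ nearby users with one perturbed location. The cost is the *location quality degradation*, the largest distance between a user and one of that user's tags.

Zhang *et al.* [1] studied this compromise in two forms. In *overlapping* perturbation a user may receive several tags, and in *non-overlapping* perturbation only one. In the overlapping form they solved two problems optimally: minimizing the degradation (**LQDM**), and maximizing the number of protected users under a degradation bound (**PUM**). They reported that the non-overlapping form of **PUM** is NP-hard. In their simulations, however, the two forms protected almost equally many users.

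This leaves open how much of the anonymity is owed to the overlap. An overlapping solution may count the same $k-1$ users toward many groups, and the formulation puts no limit on how often one user's report is reused. We therefore ask the following question.

*If all users can be made $k$-anonymous with degradation $\delta$, what anonymity can be guaranteed to all of them, with the same $\delta$, when each user has at most $b$ tags?*

In a general metric space nothing can be guaranteed. Put $k-1$ users at the center of a star with more than $b(k-1)$ spokes of length $2\delta$, and one user at the end of each spoke. Then even 2-anonymity is impossible. We show that in the plane the answer is governed by one inequality between the new level $t$ and the old level $k$:

$$(t-1)(6t-7)\le b(k-1).\tag{1}$$

### A. Contributions

Let $k\ge2$. **The main contributions** are as follows.

- We give an algorithm that achieves every level $t\le k$ satisfying (1), provided that $b\ge2$ or $t\ge300$. In the remaining cases it achieves level $t-1$. It discards no user and does not increase the degradation.
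- We show that no level violating (1) can be guaranteed. Hence the worst-case level of non-overlapping perturbation is $\sqrt{k/6}+O(1)$. Also, **LQDM** always has an optimal solution with at most $6k-7$ tags per user, and this number is best possible.
- For a degradation bound $(1+\epsilon)\delta$ with $0<\epsilon\le1/4$, we determine the worst-case level up to an absolute constant factor.

Section II reviews earlier work. Section III defines the problem and develops the geometric tools. Section IV presents the algorithm, and Section V proves the matching bound. Section VI treats the relaxed degradation bound. Section VII concludes.

## II. Related Work

### A. Anonymity by Clustering

Non-overlapping perturbation is a planar form of the $r$-gather problem. Aggarwal *et al.* [2] gave a flow-based 2-approximation of its radius, and our final assignment step uses flows in the same way. Ene *et al.* [3] gave a near-linear-time $(4+\epsilon)$-approximation and proved hardness of approximation in the plane, for centers chosen among the input points.

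The closest work is by Arutyunova and Schmidt [4]. They introduced *$b$-weak lower bounds*, under which a point may be assigned to at most $b$ centers. For the median and means objectives, they showed that two assignments per point suffice if the cost may grow by a constant factor. They also showed that one assignment suffices if, in addition, the cluster sizes may shrink by a constant factor.

These results all pay a constant factor in the distance objective. We keep the maximum distance fixed, or nearly fixed. We are not aware of an earlier bound on the anonymity retained in this setting.

### B. Star Factors and Unit Disks

A square-root law is known for graphs. Improving on Alon and Wormald [5], Nenadov [6] proved that every graph of minimum degree $d$ has a spanning forest of stars of size $(1-o(1))\sqrt d$, and that this is asymptotically optimal. There, every vertex is the *center* of a large neighborhood. Here, a user need only *belong* to a well-populated disk, which gives nothing without geometry, as the star example shows.

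Our constant 6 has the same source as the fact that unit disk graphs have no induced $K_{1,6}$ [7]. That fact concerns pairwise distances in a $60^\circ$ sector. We need many users in one disk, and a $60^\circ$ sector of radius 2 does not fit in a unit disk. Claim 1 below is a form of the standard spindle convexity of disks [8]. Section VI uses Dudley's approximation theorem [9].

## III. System Model and Problem Formulation

### A. System Model

As in [1], a trusted third party knows the planar locations of a set $\mathcal U$ of $n$ users. Locations may coincide, and we use the same symbol for a user and its location. A *perturbed group* $(h,\mathcal S)$ tags the users in $\mathcal S\subseteq\mathcal U$ with a point $h$ of the plane.

Disks are closed, and $D(o,r)$ is the disk of radius $r$ centered at $o$. A disk is *$k$-enclosing* if it contains at least $k$ users. The *depth* of a point in a family of disks is the number of those disks containing it.

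### B. Problem Formulation

**Definition 1** (Feasible Instance)**.** *An instance is $(k,\delta)$-feasible if every user lies in a $k$-enclosing disk of radius $\delta$.*

Equivalently, the optimum of **LQDM** is at most $\delta$.

**Definition 2** (Bounded-Tag Perturbation)**.** *A $(t,b,\delta)$-perturbation is a set of perturbed groups $(h,\mathcal S)$, each with $|\mathcal S|\ge t$ and $\mathcal S\subseteq D(h,\delta)$, such that every user belongs to at least one and at most $b$ groups.*

For $b=1$ the groups partition the users, although their disks may intersect.

For integers $k\ge2$ and $b\ge1$, let $T(k,b)$ be the largest $t$ such that every $(k,\delta)$-feasible instance has a $(t,b,\delta)$-perturbation. We compare it with the largest $t\le k$ satisfying (1), which is

$$\tau(k,b)=\min\left\{k,\left\lfloor\frac{13+\sqrt{24b(k-1)+1}}{12}\right\rfloor\right\}.$$

From now on we scale the plane so that $\delta=1$, and we write $s=t-1$.

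### C. Geometric Problem Transformation

We study unit disks through a common point, taken as the origin, by turning points into arcs. Let $u(\gamma)$ be the unit vector in direction $\gamma$. A point $y$ with $0<|y|\le2$ can be written as

$$y=2\cos a\cdot u(\theta)=u(\theta-a)+u(\theta+a),\qquad 0\le a<90^\circ .$$

Its *arc* is $I(y)=[\theta-a,\theta+a]$, taken modulo $360^\circ$. This is exactly the set of $\gamma$ with $|u(\gamma)-y|\le1$.

We use one elementary fact: *a unit disk containing two points contains every unit-radius arc of angle less than $180^\circ$ that joins them.* Indeed, a unit circle other than the boundary of the disk meets the disk in an arc of angle less than $180^\circ$.

**Claim 1.** *If a unit disk $D$ contains $0$ and $p$, and $I(p)\subseteq I(y)$, then $y\in D$.*

*Proof.* The center of $D$ lies in the lens $D(0,1)\cap D(p,1)$. The corners of this lens are the unit vectors at the ends of $I(p)$, so they lie in $D(y,1)$. By the fact above, $D(y,1)$ contains both boundary arcs of the lens, and hence the whole lens. ■

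**Claim 2.** *Let $D,D'$ be unit disks containing $0$. Let $p,y\in D\setminus D'$ and $q\in D'\setminus D$. If $\angle p0y<90^\circ$, then $q$ is not in the closed cone spanned by $p$ and $y$.*

*Proof.* By convexity of the disks, $q$ is not on the ray from $0$ through $p$ or $y$. Suppose that it is interior to the cone. It is outside the triangle $0py\subseteq D$, so the segment $0q\subseteq D'$ crosses the segment $py$. As $p,y\notin D'$, the line $py$ cuts from $D'$ a chord contained in the segment $py$.

This chord lies in $D\ne D'$, so it is not a diameter, and $D$ contains the smaller of the two caps of $D'$. Hence $q$ is in the larger cap and $0$ is in the smaller one. The chord then subtends more than $90^\circ$ at $0$, a contradiction. ■

**Definition 3** (Chain)**.** *Points $p_1,\dots,p_N$, where $N\ge2$, form a chain if there are unit disks $D_1,\dots,D_N$ containing $0$ such that $p_i\in D_j$ if and only if $i=j$.*

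By Claim 1, no arc of a chain contains another. We number the points by increasing direction $\theta_i$ and extend the numbering periodically, with $p_{i+N}=p_i$, $D_{i+N}=D_i$ and $\theta_{i+N}=\theta_i+360^\circ$. Write

$$I(p_i)=[\beta_i,\alpha_i]=[\theta_i-a_i,\theta_i+a_i].$$

Since the arcs are not nested, *both $\alpha_i$ and $\beta_i$ are strictly increasing in $i$.*

**Lemma 1.** *In a chain, let $i<j<i+N$, $\varphi=\theta_j-\theta_i$ and $\omega=\alpha_j-\beta_i$. The points $p_i,\dots,p_j$ lie in one unit disk in each of these cases:*

*(a) $\varphi\le60^\circ$;*

*(b) $\varphi\le61.2^\circ$ and $\omega\ge90^\circ$;*

*(c) $\varphi\le63^\circ$ and $\omega\ge120^\circ$.*

*Proof.* Put $A=(\alpha_j-\alpha_i)/2$ and $B=(\beta_j-\beta_i)/2$, so that $A,B>0$ and $A+B=\varphi$. By monotonicity, the points lie in the Minkowski sum of the circular arcs $\Gamma_A=u([\alpha_i,\alpha_j])$ and $\Gamma_B=u([\beta_i,\beta_j])$. These arcs lie within distances $X=\sin A$ and $Y=\sin B$ of the midpoints of their chords. Since $X+Y\le2\sin(\varphi/2)$, case (a) follows.

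For (b) and (c), assume $60^\circ<\varphi\le63^\circ$. The directions of the two chords differ by $\psi=a_i+a_j=\omega-\varphi$.

Suppose first that $\psi>130^\circ$. Monotonicity gives $|a_l-a_m|\le|\theta_l-\theta_m|$, so $a_l\ge(\psi-\varphi)/2>\varphi/2$ for $i\le l\le j$. Each $I(p_l)$ then contains $\gamma=(\theta_i+\theta_j)/2$, and $D(u(\gamma),1)$ contains all the points.

Now let $\psi\le130^\circ$. Take coordinates $(\xi,\zeta)$ along and across the chord of $\Gamma_A$, centered at its midpoint. On $\Gamma_A$ we have $\xi^2+(\zeta+\cos A)^2=1$ and $0\le\zeta\le1-\cos A$. Therefore

$$\xi^2+\frac{\zeta^2}{\tan^2(A/2)}=X^2-2\zeta\cos A\left(1-\frac{\zeta}{1-\cos A}\right)\le X^2 .$$

Also $\tan^2(A/2)\le\tan^2 31.5^\circ<0.38$. So in a direction at angle $\lambda$ to the chord, $\Gamma_A$ extends at most $X\sqrt{1-0.62\sin^2\lambda}$ from the midpoint. The same bound holds for $\Gamma_B$, with $Y$ and the corresponding angle $\mu$, and $|\sin\lambda|+|\sin\mu|\ge\sin\psi$.

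Let $R$ be the sum of these two bounds and put $\kappa=0.62\sin^2\psi$. Two applications of the Cauchy–Schwarz inequality give

$$R^2\le(X+Y)^2-0.62(X+Y)(X\sin^2\lambda+Y\sin^2\mu)\le(X+Y)^2-\kappa XY .$$

With $\sigma=\sin(\varphi/2)$ and $\eta=(A-B)/2$, we have $X+Y=2\sigma\cos\eta$ and $XY=\sigma^2-\sin^2\eta$. As $4\sigma^2>1>\kappa$,

$$R^2\le(4-\kappa)\sigma^2-(4\sigma^2-\kappa)\sin^2\eta\le(4-\kappa)\sigma^2 .$$

In case (b), $28.8^\circ\le\psi\le130^\circ$, so $R^2\le3.857\cdot0.2592<1$. In case (c), $57^\circ\le\psi\le130^\circ$, so $R^2\le3.64\cdot0.274<1$. This holds in every direction, so $\Gamma_A+\Gamma_B$ lies in the unit disk centered at the sum of the two midpoints. ■

**Lemma 2.** *If a chain has $N\ge6q$ points, then $\theta_{i+q}-\theta_i\le60^\circ$ for at least $q$ indices $i$ modulo $N$. In particular, some $q+1$ of its points lie in a unit disk.*

*Proof.* For each $r\in\{0,\dots,q-1\}$ we have $\theta_{r+6q}-\theta_r\le360^\circ$. So one of $r,r+q,\dots,r+5q$ is such an index. These $6q$ candidates are distinct modulo $N$. Lemma 1(a) gives the last assertion. ■

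## IV. Algorithm for Bounded-Tag Perturbation

In this section we present the algorithm $\mathsf{BTP}$. Fix $2\le t\le k$ and define the depth limit

$$c=\begin{cases}6t-7&\text{if } b\ge2\text{ or }t\ge300,\\ 6t-1&\text{otherwise.}\end{cases}$$

### A. Overview

Start from a minimal cover of the users by $k$-enclosing disks. Each disk has a user of its own and needs $s$ more. If no user has depth above $c$, and $sc\le b(k-1)$, the disks can obtain these by sharing the other users equally.

If some user has larger depth, the disks through that user yield a long chain, and part of the chain can form a group by itself. We call such a group a *core*. The difficulty is that a core takes users away from disks that may still be needed, and (1) leaves no room for such losses. We therefore form only cores that can afford to leave every remaining disk its share.

### B. Algorithm Design

The algorithm maintains a set $\mathcal A$ of *active* users, namely those not yet in a core, and a family $\mathcal F$ of $k$-enclosing unit disks covering $\mathcal A$. When this cover is minimal, each $D\in\mathcal F$ contains an active user lying in no other disk of $\mathcal F$. We fix one such user $p_D$ and call it the *private user* of $D$.

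**Definition 4** (Reduction)**.** *A reduction is a pair $(G,\mathcal W)$, where $G\subseteq\mathcal A$ lies in a unit disk, $\mathcal W\subseteq\mathcal F$, and $\mathcal F\setminus\mathcal W$ covers $\mathcal A\setminus G$. With $d$ denoting depth in $\mathcal F\setminus\mathcal W$, we also require:*

- *if $b\ge2$, then $|G|=t$ and $d(y)\le1$ for all $y\in G$;*
- *if $b=1$, then $|G|\in\{t,t+1\}$ and $\sum_{y\in G}d(y)\le c\,(|G|-t)$.*

```
Algorithm 1: BTP(U, k, t, b)
1  A ← U;  C ← ∅;  F ← one k-enclosing unit disk for each user;
2  Delete disks until F is a minimal cover of A;
3  while some user of U has depth greater than c in F do
4      Find a reduction (G, W) by Lemma 3;
5      C ← C ∪ {G};  A ← A \ G;  F ← F \ W;
6      Delete disks until F is a minimal cover of A;
7  By maximum flow, assign to each disk in F and each core in C
     t distinct users that it contains, using no user more than b times;
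8  Add each unassigned user to one disk or core containing it;
9  return these groups, each tagged with the center of its unit disk
```

### C. Analysis

**Lemma 3.** *If $\mathcal F$ is a minimal cover of $\mathcal A$ and some point has depth $N>c$, then a reduction exists.*

*Proof.* Take that point as the origin. The private users of the $N$ disks through it form a chain.

If $b\ge2$, then $N\ge6s$, and Lemma 2 gives $t$ private users in a unit disk. If $b=1$ and $t<300$, then $N\ge6t$, and Lemma 2 gives $t+1$ private users in a unit disk, of total depth $t+1\le c$. In both cases take these users as $G$, with $\mathcal W=\emptyset$.

It remains to treat $b=1$ and $t\ge300$, where $N\ge6s$. If a unit disk contains $t+1$ active users of total depth at most $2t\le c$, we again take $\mathcal W=\emptyset$. So assume:

$(\ast)$ *No unit disk contains $t+1$ active users of total depth at most $2t$ in $\mathcal F$.*

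In particular, no unit disk contains $t+1$ points of the chain. By Lemmas 1 and 2, we have $N<6t$, and $\varphi_j=\theta_{j+t}-\theta_j$ exceeds $60^\circ$ for every $j$. Moreover,

$$\sum_{j=1}^{N}(\varphi_j-60^\circ)=360^\circ\, t-60^\circ N\le360^\circ.\tag{2}$$

*Step 1: every closed arc of $90^\circ$ contains some $I(p_j)$.* Suppose that $[\gamma,\gamma+90^\circ]$ does not. Let $m$ be the largest index with $\beta_m<\gamma$. Then $\alpha_{m+1}>\gamma+90^\circ$. Each of the $t$ indices $j\in[m+1-t,m]$ has $\alpha_{j+t}-\beta_j>90^\circ$, so $\varphi_j>61.2^\circ$ by Lemma 1(b). The sum in (2) then exceeds $1.2^\circ\cdot t\ge360^\circ$, a contradiction.

Since the arcs of the chain are not nested, it follows that none is longer than $90^\circ$. That is, $|p_j|\ge\sqrt2$ for all $j$.

*Step 2: choice of the core.* Call $i$ *good* if $\theta_{i+s}-\theta_i\le60^\circ$. By Lemma 2, at least $s\ge299$ indices modulo $N$ are good. We claim that some good $i$ satisfies both of the following:

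1. $\theta_{i+s+1}-\theta_{i-1}\le63^\circ$;
2. each of the ranges $[i-s,i-1]$ and $[i+1,i+s]$ contains a good index.

If a good $i$ violates the first condition, then $(\theta_i-\theta_{i-1})+(\theta_{i+s+1}-\theta_{i+s})>3^\circ$. These quantities sum to $720^\circ$ over a period, so there are fewer than 240 such indices. Good indices with no good index among their $s$ predecessors are at least $t$ apart. As $N<6t$, there are at most five of them, and the same holds for successors. Fewer than 250 indices are excluded in all, which proves the claim.

Fix such an $i$. The first condition, Lemma 1(c) and $(\ast)$ give

$$\alpha_{i+s+1}-\beta_{i-1}<120^\circ.\tag{3}$$

Let $G=\{p_i,\dots,p_{i+s}\}$ and $\mathcal W=\{D_i,\dots,D_{i+s}\}$. The $t$ users of $G$ lie in a unit disk and have depth 0 in $\mathcal F\setminus\mathcal W$.

*Step 3: $\mathcal F\setminus\mathcal W$ covers $\mathcal A\setminus G$.* Suppose that a user $y\in\mathcal A\setminus G$ is not covered. Then $y$ is not one of the users $p_j$, has depth at most $t$ in $\mathcal F$, and lies in some $D_l$ with $i\le l\le i+s$. It lies in neither $D_{i-1}$ nor $D_{i+s+1}$, so $y\ne0$. We show that $|y|\ge1$ and that the direction of $y$ lies in $[\theta_{i-1},\theta_{i+s+1}]$.

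If $|y|>\sqrt2$, then $|y|^2+|p_l|^2>4\ge|y-p_l|^2$, so $\angle p_l0y<90^\circ$. By Claim 2, the cone spanned by $p_l$ and $y$ contains neither $p_{i-1}$ nor $p_{i+s+1}$. The assertion follows.

If $|y|\le\sqrt2$, then $I(y)$ has length at least $90^\circ$ and contains some $I(p_j)$ by Step 1. By Claim 1, $y\in D_j$, so we may take $i\le j\le i+s$ and write $I(y)=[\beta,\alpha]\supseteq[\beta_j,\alpha_j]$. Again by Claim 1, this arc contains neither $I(p_{i-1})$ nor $I(p_{i+s+1})$. Hence

$$\beta_{i-1}<\beta<\beta_{i+s+1}\qquad\text{and}\qquad\alpha_{i-1}<\alpha<\alpha_{i+s+1}.$$

So the direction $(\alpha+\beta)/2$ is in the stated range. By (3), $\alpha-\beta<120^\circ$, which means $|y|>1$.

By the second condition of Step 2, the direction of $y$ lies in $[\theta_{i'},\theta_{i'+s}]$ for some good $i'$. Thus $y,p_{i'},\dots,p_{i'+s}$ lie in a $60^\circ$ sector, at distances $\rho\in[1,2]$ from the origin. Let $o$ be the point at distance $\sqrt3$ on the bisector of this sector. The squared distance of each of these users from $o$ is at most $\rho^2-3\rho+3\le1$. They are $t+1$ active users of total depth at most $2t$, contrary to $(\ast)$.

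Therefore $(G,\mathcal W)$ is a reduction. ■

**Theorem 1.** *If $2\le t\le k$ and $(t-1)c\le b(k-1)$, then $\mathsf{BTP}$ returns a $(t,b,1)$-perturbation of every $(k,1)$-feasible instance.*

*Proof.* By Lemma 3, Line 4 always succeeds. Each iteration removes at least $t$ active users, so the loop ends. At that time the cores are pairwise disjoint, they contain all inactive users, and $\mathcal F$ covers all active users. Let $d$ be the depth in the final family. Then $d(y)\le c$ for every user. Depths never increase, so every core still satisfies the inequalities of Definition 4.

We exhibit a fractional solution for Line 7. Put $w=s/(k-1)$, so that $w\le1$ and $wc\le b$.

- Each $D\in\mathcal F$ receives 1 from $p_D$ and $w$ from every other user in $D$.
- Each core $G$ receives $\min\{1,\,b-w\,d(y)\}$ from every $y\in G$.

A disk receives at least $1+(k-1)w=t$. If $b\ge2$, a core receives 1 from each of its $t$ users. If $b=1$, then $\sum_{y\in G}w\,d(y)\le|G|-t\le1$, so the amounts sent to $G$ are nonnegative and sum to at least $t$.

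A private user is in one disk and in no core, so it sends 1. A user in a core sends at most $b$ by construction. Any other user sends at most $wc\le b$. No single amount exceeds 1. By the integrality theorem for network flows, the assignment in Line 7 exists. Line 8 gives one tag to each user who has none. ■

The initial disks are computed in $O(n^3\log n)$ time by the algorithm of [1]. The proof of Lemma 3 is constructive: it inspects $O(n)$ runs of consecutive chain points and scans the users once, and any contradiction to $(\ast)$ exhibits the required core. An iteration therefore takes $O(n^2)$ real-arithmetic operations. The loop and the flow computation together take $O(n^3)$ time.

## V. Worst-Case Optimality

We now show that (1) is necessary.

**Lemma 4.** *$T(k,b)\le\tau(k,b)$ for all $k\ge2$ and $b\ge1$.*

*Proof.* Let $t=T(k,b)$. An instance with only $k$ users shows that $t\le k$. If $t=1$ we are done, so let $t\ge2$.

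Place $k-1$ *central* users at the origin and $6s-1$ *outer* users equally spaced on the circle of radius 2. This instance is $(k,1)$-feasible.

A unit disk meets that circle in an arc of at most $60^\circ$, while $t$ outer users span at least $360^\circ s/(6s-1)>60^\circ$. Hence every group of size at least $t$ contains a central user. A unit disk containing the origin and an outer user has them as the ends of a diameter, so it contains no other outer user.

The outer users therefore lie in $6s-1$ different groups, each with at least $s$ central users. Counting the tags of the central users gives $s(6s-1)\le b(k-1)$, which is (1). ■

Coinciding locations are not essential. For small $\eta>0$, the same argument applies if the central users are spread over $D(0,\eta)$ and the outer circle has radius $2-\eta$.

**Theorem 2.** *Let $k\ge2$. If $b\ge2$, or if $b=1$ and $k\ge536{,}108$, then*

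$$T(k,b)=\tau(k,b).$$

*For every $k\ge2$, we have $\tau(k,1)-1\le T(k,1)\le\tau(k,1)$.*

*Proof.* Lemma 4 gives the upper bounds, and level 1 is always achievable. Write $\tau=\tau(k,b)$. For $b=1$, the condition $k\ge536{,}108=299\cdot1793+1$ is equivalent to $\tau\ge300$. So in the first two cases Theorem 1 applies with $t=\tau$ and $c=6\tau-7$.

For the last assertion take $t=\tau-1$. Then $(t-1)c\le(\tau-2)(6\tau-7)\le k-1$, so Theorem 1 applies whenever $t\ge2$. ■

Table 1 lists some values given by Theorem 1 and Lemma 4.

Table 1: Least $k$ that guarantees level $t$ with at most $b$ tags

| | $t=3$ | $t=5$ | $t=10$ | $t=300$ |
|---|---|---|---|---|
| $b=1$ | 23 to 35 | 93 to 117 | 478 to 532 | 536,108 |
| $b=2$ | 12 | 47 | 240 | 268,055 |
| $b=3$ | 9 | 32 | 160 | 178,704 |

The theorem has the following consequences for the two problems of [1].

**Corollary 1.** *For $k\ge2$, every instance of* **LQDM** *has an optimal solution with at most $6k-7$ tags per user. Some instance has no optimal solution with at most $6k-8$ tags per user.*

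*Proof.* For $t=k$, inequality (1) reads $b\ge6k-7$. Apply Theorem 1 with $\delta$ equal to the optimum, and use the instance of Lemma 4 with $t=k$. ■

**Corollary 2.** *All users protected by an overlapping solution of* **PUM** *at level $k$ can be protected without overlap, under the same degradation bound, at level at least $\sqrt{k/6}-O(1)$. In the worst case, this is best possible up to the additive constant.*

*Proof.* The protected users form a $(k,\delta)$-feasible instance by themselves. Apply Theorem 2. ■

## VI. Relaxed Location Quality

A platform may accept slightly worse locations in return for more anonymity. Let $T_\epsilon(k,b)$ be the largest $t$ such that every $(k,1)$-feasible instance has a $(t,b,1+\epsilon)$-perturbation. We first show that a small enlargement allows a cover of small depth.

**Lemma 5.** *Let $0<\epsilon\le1/4$. Every finite family $\mathcal F$ of unit disks has a subfamily of depth $O(\epsilon^{-1/2})$ whose concentric disks of radius $1+\epsilon$ cover $\bigcup\mathcal F$.*

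*Proof.* Classify the disks by the square containing their center, in a grid of side $1/2$. A point lies in disks of only $O(1)$ classes. So it suffices to select $O(\epsilon^{-1/2})$ disks from each class.

Put the origin at the center of a square. Each disk $D$ of its class satisfies $D(0,1/2)\subseteq D\subseteq D(0,3/2)$. The inversion $y\mapsto y/|y|^2$ maps the boundary of $D$ to the boundary of a disk $D^*$ with $D(0,2/3)\subseteq D^*\subseteq D(0,2)$. The radial function of $K=\bigcap D^*$ is the reciprocal of the radial function of $\bigcup D$.

By Dudley's theorem [9], a convex body in $D(0,2)$ is contained in a convex polygon with $O(\eta^{-1/2})$ sides that lies within distance $\eta$ of it. Apply this to $K$ with $\eta=4\epsilon/9$. Each half-plane defining the polygon contains the intersection of at most two disks $D^*$. This follows from Helly's theorem, applied to the disks and the complementary half-plane.

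Select these disks for all sides. Their intersection lies in $K+D(0,\eta)\subseteq(1+3\eta/2)K$. Taking reciprocals, the radial function of the union of the whole class exceeds that of the selected disks by at most $(3\eta/2)(3/2)=\epsilon$. ■

**Theorem 3.** *For $k\ge2$, $b\ge1$ and $0<\epsilon\le1/4$,*

$$T_\epsilon(k,b)=\Theta\left(\min\left\{k,\ \sqrt{bk}+bk\sqrt\epsilon\right\}\right),$$

*with absolute implied constants.*

*Proof.* We first prove the lower bound. Theorem 2 gives $T_\epsilon(k,b)\ge T(k,b)=\Omega(\min\{k,\sqrt{bk}\})$.

Next apply Lemma 5 to a cover of the users by $k$-enclosing unit disks, and let $c'=O(\epsilon^{-1/2})$ bound the resulting depth. Let every user send $\min\{1,b/c'\}$ to each selected unit disk containing it. By flow integrality, each selected disk can be assigned $\lfloor\min\{k,bk/c'\}\rfloor$ distinct users, with no user assigned more than $b$ times. Each unassigned user joins an enlarged disk that covers it. Together with $T_\epsilon\ge1$, this gives $T_\epsilon(k,b)=\Omega(\min\{k,bk\sqrt\epsilon\})$.

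For the upper bound, let $t=T_\epsilon(k,b)\le k$ and assume $t\ge2$. Use the instance of Lemma 4, but with $N=\min\{t-1,\lfloor\epsilon^{-1/2}\rfloor\}$ equally spaced outer users. Since $N<t$, every group contains a central user.

If a disk of radius $1+\epsilon$ contains the origin and an outer user $z$, its center is within $\sqrt{2\epsilon+\epsilon^2}\le\frac32\sqrt\epsilon$ of $z/2$. For $N\ge2$, distinct points $z/2$ are at least $2\sin(180^\circ/N)\ge4/N\ge4\sqrt\epsilon$ apart. So no group contains two outer users, and $N(t-1)\le b(k-1)$. Hence $t-1\le\max\{\sqrt{bk},\,2bk\sqrt\epsilon\}$. ■

Thus the square-root loss of non-overlapping perturbation persists up to $\epsilon$ of order $1/k$. Beyond that, the retained level is of order $k\sqrt\epsilon$.

## VII. Conclusion and Future Work

We studied how much of the anonymity of an overlapping perturbation in the plane survives a limit of $b$ tags per user. At unchanged location quality, the worst-case level is the largest $t\le k$ with $(t-1)(6t-7)\le b(k-1)$, for every $b\ge2$ and for $b=1$ with $k\ge536{,}108$. We also determined the order of the level when the degradation may grow by a factor $1+\epsilon$, for $0<\epsilon\le1/4$.

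Two questions remain. For $b=1$ and smaller $k$, our bounds can differ by one level. We expect the upper bound to be exact there too, but have not proved it. The second question is the sharp constant in three dimensions, which would cover the joint perturbation of location and time.
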